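\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assu}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\av}{av}

\title{The asymptotically sharp convergence threshold of the distributed
Douglas--Rachford splitting method for weakly convex problems}
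\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributed Douglas--Rachford splitting method (DDRSM) with step size
$\beta$ converges linearly on linearly constrained $c$-weakly convex problems
if an error bound holds with constant $\tau$ and $\beta c\tau^2$ is small
enough. We determine how small, in the limit of large $\tau$. For relaxation
parameter $\rho\in(0,2)$ and constraint matrices with $\beta\|A\|\le a$, where
$0<a<2$, the critical value of $\beta c\tau^2$ is $4(2-\rho)/(4+a^2)$. Without
abstract set constraints it is $2-\rho$. These values are at least twice what
the existing analysis gives. At any fixed margin below the critical value,
DDRSM converges linearly from nearby starting points, and from all starting
points if the error bound is global. At any fixed margin above it, there is a
problem in at most two variables on which DDRSM diverges from every starting
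point that is not a solution. At any fixed margin above $2-\rho$, DDRSM can
approximate an arbitrary smooth flow on a torus, on an attracting set, although
the problem has a unique KKT point and a global error bound.
\end{abstract}

\noindent\textbf{Keywords:} multi-block problems, weakly convex, distributed
Douglas--Rachford splitting method, error bound, sharp threshold, counterexample

\noindent\textbf{MSC:} 90C26, 90C30, 65K10, 37D10

\section{Introduction}\label{sec:intro}

This paper concerns the separable program
\begin{equation}\label{P}
\min\Big\{\sum_{i=1}^m f_i(x_i)\ \Big|\ \sum_{i=1}^m A_ix_i=b,\quad
x_i\in\X_i,\quad i=1,\dots,m\Big\},
\end{equation}
in which each $f_i:\R^{n_i}\to\R\cup\{+\infty\}$ is $c$-weakly convex, each
$\X_i$ is closed and convex, $A_i\in\R^{l\times n_i}$ and $b\in\R^l$. We
abbreviate $f=\sum_i f_i$, $A=(A_1,\dots,A_m)$, $\X=\prod_i\X_i$ and
$n=\sum_i n_i$. Sparse and low-rank recovery models with smoothed nonconvex
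penalties are typical instances.

For $m\ge3$, the direct extension of the alternating direction method of
multipliers can diverge even on convex problems \cite{CHYY}. He and Han
\cite{HH} instead applied Douglas--Rachford splitting to the KKT system of
\eqref{P}. The resulting distributed Douglas--Rachford splitting method (DDRSM)
treats the blocks in parallel. It needs only the proximal maps of the $f_i$, the
projections onto the $\X_i$, and products with $A$ and $A^\top$. In the variable
$w=(x+\beta\xi,\lambda)$, where $\xi\in\partial f(x)$ and $\lambda$ is the
multiplier, it reads
\begin{equation}\label{scheme}
w^{k+1}=w^k-\rho\alpha_k d(w^k).
\end{equation}
Here $\rho\in(0,2)$, and both the direction $d$ and the adaptive step
$\alpha_k$ are computed from an error function $E$ that depends on $\beta$.

For nonconvex problems, Douglas--Rachford splitting has mostly been analyzed
under one of two hypotheses. If one function has a Lipschitz gradient, there is
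a decreasing merit function \cite{LP}, and Themelis and Patrinos \cite{TP}
obtained tight step size bounds. If strong convexity of some terms offsets the
weak convexity of the others, convergence is shown in \cite{GHY}, and for
several blocks in \cite{AT,ADT}. Hu, Xie, Cai and Han \cite{HXCH} dispensed with
both hypotheses. They used an error bound of Luo--Tseng type \cite{LT},
\[
\dist(w,W^*)\le\tau\|E(w)\|,
\]
to prove that DDRSM converges linearly to the solution set $W^*$. Their proof
shows that the distance to $W^*$ decreases at every step. It needs
$\beta\|A\|<1$ and
\begin{equation}\label{old}
\beta c\tau^2<\tfrac14(2-\rho)(2-\beta\|A\|).
\end{equation}
(Theorem 4.1 of \cite{HXCH} states the limit of \eqref{old} as $\rho\to0$, and
$\rho$ is taken small in its proof.) The constant $\tau$ depends on $\beta$ and
is typically of order $1/\beta$, so \eqref{old} cannot in general be enforced by
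shrinking the step size. This raises the question of how far the condition can
be relaxed.

Conditions of the same kind occur in the theories of cohypomonotone operators
\cite{Pen,CP}, almost averaged maps \cite{LTT} and semimonotone operators
\cite{EPLP}. These theories do not distinguish subdifferentials from other
operators. For general weakly monotone operators, the iteration can diverge as
soon as $\beta c\tau^2$ exceeds $(2-\rho)/2$ by a fixed margin
(Remark~\ref{rem:operator}). We show that optimization problems behave better.
If $\beta\|A\|\le a<2$, their threshold for large $\tau$ is
\begin{equation}\label{Theta}
\Theta=\frac{4(2-\rho)}{4+a^2}\quad\text{for general }\X,\qquad\qquad
\Theta=2-\rho\quad\text{for }\X=\R^n,
\end{equation}
where sharpness of the second value requires $a>0$. With $a=\beta\|A\|$, both
values are at least twice the right-hand side of \eqref{old}. More precisely,
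fix $\theta=\beta c\tau^2$ and let $\tau$ be sufficiently large.
\begin{itemize}
\item If $\theta<\Theta$, then DDRSM converges linearly from all points
near $W^*$, and from all points if the error bound is global. The
squared distance is at most a constant times
$\exp(-\gamma\tau^{-2}\sum_{i<k}\rho\alpha_i)$, for any fixed
$\gamma\in(0,\Theta-\theta)$ (Theorem~\ref{thm:conv}).
\item Problems in one or two variables attain the constant $\Theta-\theta$ up to
$O(1/\tau)$. If $\theta>\Theta$, DDRSM diverges on them from every point
outside $W^*$ (Theorem~\ref{thm:quad}).
\item If $\theta>2-\rho$, bounded iterates need not converge either. There are
smooth problems with a unique KKT point on which DDRSM has an attracting torus
that carries an approximation of any prescribed flow (Theorem~\ref{thm:univ}).
\end{itemize}
The search for a decreasing merit function for DDRSM is named in \cite{HXCH} as
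the obstacle to a Kurdyka--\L ojasiewicz analysis. The last result shows that no
such function exists in general.

The gain over \eqref{old} has the following source. Weak convexity pushes the
iterates outward only through their primal part. We prove that a slowly
converging trajectory keeps, on average, exactly half of its squared distance in
that part. Undamped trajectories of smooth convex--concave gradient flows were
described by Holding and Lestas \cite{HL}. The comparison of time-shifted signals
through convexity goes back to Zames and Falb \cite{ZF}, and we also use the
convex representation of monotone operators due to Fitzpatrick \cite{Fitz}. On
the negative side, Mourrat \cite{Mou} showed that Polyak--\L ojasiewicz
conditions do not make gradient descent--ascent converge. Arbitrary dynamics have
been embedded in competitive systems \cite{Smale}, potential wells \cite{Tao} and
replicator dynamics \cite{AFP}. As in \cite{Tao}, our construction encodes a
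vector field in the one-form induced by an embedding.

Section~\ref{sec:pre} collects the tools, and Section~\ref{sec:alg} recalls the
method and derives its basic identities. Section~\ref{sec:conv} proves
convergence below the threshold. Section~\ref{sec:ex} constructs the examples,
and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

Norms are Euclidean or spectral. We write $P_\X$, $\mathcal N_\X$ and
$\iota_\X$ for the projection onto $\X$, its normal cone and its indicator
function, and $\T=\R/2\pi\mathbb Z$.

\begin{defi}
A proper lower semicontinuous function $f$ is \emph{$c$-weakly convex} if
$f+\frac c2\|\cdot\|^2$ is convex. Its subdifferential is
$\partial f(x)=\partial(f+\frac c2\|\cdot\|^2)(x)-cx$.
\end{defi}

If $\beta c<1$, then $\prox_{\beta f}=(I+\beta\partial f)^{-1}$ is defined
everywhere and is Lipschitz with constant $1/(1-\beta c)$. The second inequality
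below is the only property of subdifferentials beyond monotonicity that our
convergence proof uses.

\begin{lem}\label{lem:three}
Let $F$ be convex, and let $\zeta_*$, $\zeta_*+\zeta$ and $\zeta_*+\zeta'$ be
subgradients of $F$ at $x_*$, $x_*+x$ and $x_*+x'$, respectively. Then
$\ip{\zeta}{x}\ge0$ and $\ip{\zeta}{x'}\le\ip{\zeta}{x}+\ip{\zeta'}{x'}$.
\end{lem}
\begin{proof}
The first inequality is monotonicity. For the second, add the subgradient
inequalities along the cycle $x_*\to x_*+x\to x_*+x'\to x_*$.
\end{proof}

We identify an operator $\cA$ on a Hilbert space with its graph. By Minty's
theorem, a monotone $\cA$ is maximal if and only if $I+\cA$ is onto. In that
case $\cA^{-1}(0)$ is closed and convex \cite{BC}.

To take limits of problems of different dimensions, we fix a nonprincipal
ultrafilter $\mathcal U$ on $\mathbb N$.

\begin{defi}
The \emph{ultraproduct} of Euclidean spaces $\cH_j$ is the space of bounded
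sequences $(u_j)$, $u_j\in\cH_j$, with the inner product
$\lim_{\mathcal U}\ip{u_j}{v_j}$, modulo sequences of norm zero. It is a Hilbert
space \cite{Hein}. The class of $(u_j)$ is written $[u_j]$.
\end{defi}

Uniformly bounded equicontinuous real functions on a compact interval converge
uniformly along $\mathcal U$. For such functions, limits along $\mathcal U$
commute with integrals.

A compact invariant manifold without boundary is \emph{normally attracting} if
the linearized dynamics contracts its normal directions exponentially, and
exponentially faster than any tangent direction. Such a manifold attracts a
neighborhood of itself. We need two classical results.

\begin{lem}[{\cite{Fen71}, \cite[Theorem 4.1]{HPS}}]\label{lem:persist}
Let $\cT$ be a normally attracting $C^1$ invariant manifold of a $C^1$
diffeomorphism $\Psi$. There is a neighborhood of $\cT$ such that every map
sufficiently $C^1$-close to $\Psi$ near $\cT$ has a normally attracting
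invariant manifold that contains all its invariant subsets of this neighborhood.
This manifold tends to $\cT$ in $C^1$ as the map tends to $\Psi$.
\end{lem}

\begin{lem}[{\cite[Theorem 9.1]{Fen79}}]\label{lem:slow}
Let $Y_0,Y_1$ be smooth vector fields, and let $\cT_0$ be a smooth compact
manifold without boundary that consists of zeros of $Y_0$. Suppose that at each
point of $\cT_0$ all but $\dim\cT_0$ eigenvalues of $DY_0$ have negative real
part. For small $\sigma>0$, the field $Y_0+\sigma Y_1$ has a normally attracting
invariant manifold $\cT_\sigma$, which tends to $\cT_0$ in $C^2$ as
$\sigma\to0$. The restriction of $\sigma^{-1}(Y_0+\sigma Y_1)$ to $\cT_\sigma$
tends in $C^1$ to the projection of $Y_1$ onto the tangent spaces of $\cT_0$
along the stable eigenspaces of $DY_0$.
\end{lem}

\subsection{An equivalent formulation of the KKT system}

Let $\beta>0$ and $\beta c<1$. To $w=(z,\lambda)\in\R^n\times\R^l$ we associate
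\begin{equation}\label{sweep}
\begin{aligned}
x&=\prox_{\beta f}(z), &\qquad \xi&=(z-x)/\beta\in\partial f(x),\\
\bar\lambda&=\lambda-\beta(Ax-b), &
y&=P_\X\big(x-\beta(\xi-A^\top\bar\lambda)\big).
\end{aligned}
\end{equation}
The error function and the direction of \cite{HH,HXCH}, denoted in \cite{HXCH} by
$E_\beta(x,\bar\lambda)$ and $d_\beta(x,\bar\lambda)$, are
\begin{equation}\label{Ed}
E(w)=\big(x-y,\ \beta(Ax-b)\big),\qquad d(w)=\big(x-y,\ \beta(Ay-b)\big).
\end{equation}
Both maps are Lipschitz. Each vanishes exactly when $x\in\X$, $Ax=b$ and
$A^\top\lambda-\xi\in\mathcal N_\X(x)$, that is, when $(x,\xi,\lambda)$ solves
the KKT system of \eqref{P}. We denote their common zero set by $W^*$ and call
its elements solutions.

\section{Distributed Douglas--Rachford splitting method and its basic identities}
\label{sec:alg}

\begin{assu}\label{assu:basic}
Each $f_i$ is $c$-weakly convex, each $\X_i$ is nonempty, closed and convex,
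$\beta c<1$, and $W^*\ne\emptyset$.
\end{assu}

\begin{algo}[DDRSM \cite{HH,HXCH}]\label{algo}
Choose $\beta>0$, $\rho\in(0,2)$ and $w^0$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item Evaluate \eqref{sweep} and \eqref{Ed} at $w^k$, in parallel over the blocks.
\item Set $\alpha_k=\ip{E(w^k)}{d(w^k)}/\|d(w^k)\|^2$, with $\alpha_k=1$ if
$d(w^k)=0$.
\item Set $w^{k+1}=w^k-\rho\alpha_kd(w^k)$.
\end{enumerate}
\end{algo}

We write $h_k=\rho\alpha_k$ and $S_k=h_0+\dots+h_{k-1}$.

\begin{remark}\label{rem:scale}
Replacing $(f,A,b,\beta)$ by $(\beta f,\beta A,\beta b,1)$ changes neither $E$
nor $d$. We therefore take $\beta=1$ in all proofs and examples, unless stated
otherwise. Likewise, replacing $(f,\X,b)$ by $(R^{-2}f(R\,\cdot),\X/R,b/R)$
divides $w$, $E$ and $d$ by $R$ and leaves $c$, $A$ and $\alpha_k$ unchanged.
\end{remark}

With $\beta=1$ we have $E=Md$, where $M(u,v)=(u,v+Au)$. Define
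$\varphi(g)=\ip{Mg}{g}$.

\begin{lem}\label{lem:phi}
Let $\|A\|\le a<2$ and $\mu=\frac{4-a^2}{2(4+a^2)}$. Then, for all $g$,
\begin{equation}\label{phi}
\big|\varphi(g)-\|g\|^2\big|\le\tfrac a2\|g\|^2,\qquad
\varphi(g)\ge\mu\big(\|g\|^2+\|Mg\|^2\big).
\end{equation}
In particular, $\varphi$ is a positive definite quadratic form and
$\rho(1-a/2)\le h_k\le4$.
\end{lem}
\begin{proof}
For $g=(u,v)$ we have $\varphi(g)-\|g\|^2=\ip{Au}{v}$, which gives the first
bound. The first component of $Mg+g$ is $2u$, so
$\|Mg-g\|=\|Au\|\le\frac a2\|Mg+g\|$. Squaring gives the second.
\end{proof}

Let $\nu=x-\xi+A^\top\bar\lambda-y\in\mathcal N_\X(y)$. Fix $w^*\in W^*$. We
\emph{take $w^*$ as the origin}, meaning that $w,x,\xi,y,\nu,\lambda$ now denote
the differences from their values at $w^*$. Then
\begin{equation}\label{linear}
\begin{gathered}
w=(x+\xi,\lambda),\qquad E=(x-y,Ax),\qquad d=(x-y,Ay),\\
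\xi+\nu-A^\top\lambda=x-y-A^\top Ax.
\end{gathered}
\end{equation}
We call $\pi(w)=(x,0)$ the primal part of $w$ and $w-\pi(w)=(\xi,\lambda)$ its
dual part. Primes indicate the quantities that belong to a second point $w'$.

\begin{lem}\label{lem:id}
Let $\|A\|\le a<2$ and $c\le\frac12$. For all $w,w'$ the following hold.
\begin{enumerate}[(i)]
\item $\ip{w-\pi(w)}{d'}+\ip{\pi(w')}{d}=\ip{\xi}{x'}+\ip{\nu}{y'}+\ip{Md}{d'}$.
\item $\|\pi(w)-\pi(w')\|\le2\|w-w'\|$ and $\ip{d-d'}{w-w'}\ge-4c\|w-w'\|^2$.
\item The number $s=\ip{w}{d}-\varphi(d)+c\|x\|^2$ is nonnegative. The numbers
$\ip{\xi+cx}{x'}$ and $\ip{\nu}{y'}$, and also their sum, are at most $s+s'$.
\item The iterates satisfy
\begin{equation}\label{energy}
\|w^{k+1}\|^2\le\|w^k\|^2-h_k\big[(2-\rho)\varphi(d^k)-2c\|x^k\|^2\big]
\le(1+8ch_k)\|w^k\|^2 .
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
(i) The left-hand side is
$\ip{\xi}{x'}-\ip{\xi-A^\top\lambda}{y'}+\ip{x'}{x-y}$. By the last relation of
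\eqref{linear}, this equals
$\ip{\xi}{x'}+\ip{\nu}{y'}+\ip{x-y}{x'-y'}+\ip{Ax}{Ay'}$.

(ii) The first bound is the Lipschitz property of the proximal map. The proof of
(i) uses only the linear relations \eqref{linear}, which also hold for
differences of two points. Hence
\[
\ip{w-w'}{d-d'}=\ip{\xi-\xi'}{x-x'}+\ip{\nu-\nu'}{y-y'}+\varphi(d-d')
\ge-c\|x-x'\|^2 .
\]

(iii) Taking $w'=w$ in (i) gives $s=\ip{\xi+cx}{x}+\ip{\nu}{y}$. Apply
Lemma~\ref{lem:three} to $f+\frac c2\|\cdot\|^2$ and to $\iota_\X$.

(iv) Since $h_k\|d^k\|^2=\rho\varphi(d^k)$, we have
$\|w^{k+1}\|^2=\|w^k\|^2-h_k[2\ip{w^k}{d^k}-\rho\varphi(d^k)]$. Now use $s\ge0$
and $\|x^k\|\le2\|w^k\|$.
\end{proof}

\section{Convergence analysis of DDRSM up to the threshold}\label{sec:conv}

\begin{assu}[Error bound condition]\label{assu:EB}
There are $\tau>0$ and $\delta\in(0,\infty]$ such that
\[
\dist(w,W^*)\le\tau\|E(w)\|\qquad\text{whenever }\|E(w)\|\le\delta .
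\]
The error bound is called global if $\delta=\infty$.
\end{assu}

\begin{remark}
This is Assumption 4 of \cite{HXCH} in the form in which the proof there uses
it. The bound is imposed whether or not $x\in\X$, because the iterates can leave
$\X$, and $W^*$ involves only subgradients that satisfy the KKT system. It
implies the assumption as printed, so the examples of Section~\ref{sec:ex}
satisfy both versions. The constant $\tau$ can always be enlarged.
\end{remark}

Estimating $\|x^k\|$ by the full distance in \eqref{energy} leads to
\eqref{old}. To do better, we follow the iterates over many multiples of $\tau$
steps and let $\tau\to\infty$.

Fix $a\in[0,2)$ and $\theta\in[0,2)$. In the next two lemmas we consider a
sequence of problems, indexed by $j$, that satisfy Assumptions~\ref{assu:basic}
and \ref{assu:EB} with
\begin{equation}\label{seq}
\beta_j=1,\qquad \|A_j\|\le a,\qquad c_j=\theta/\tau_j^2,\qquad
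16\le\tau_j\to\infty,\qquad \delta_j\ge1 .
\end{equation}
In each problem a solution is taken as the origin. Let $\cH$ be the ultraproduct
of the spaces of the variable $w$. The maps $M_j$ induce a bounded operator $M$
on $\cH$, and $\varphi(g)=\ip{Mg}{g}$ satisfies \eqref{phi} there.

Call a bounded sequence $(w_j)$ \emph{slow} if $\tau_jd_j(w_j)$ is bounded, and
define
\[
\cA=\big\{\big([w_j],[\tau_jd_j(w_j)]\big): (w_j)\text{ is slow}\big\},
\qquad Z=\cA^{-1}(0).
\]
Let $P$ be the orthogonal projection onto the closed span of the vectors
$[\pi_j(w_j)]$ with $(w_j)$ slow, and let $Q=I-P$.

\begin{lem}\label{lem:limit}
The operator $\cA$ is maximal monotone, $0\in Z$, and the following hold.
\begin{enumerate}[(i)]
\item $\dist(w,Z)\le\|Mg\|$ for $(w,g)\in\cA$. Every point of $Z$ has the form
$[v_j]$ with $v_j\in W_j^*$.
\item $Pw=[\pi_j(w_j)]$ whenever $w=[w_j]\in\dom\cA$. Moreover, $MP=PM=P$.
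\item For $(w,g),(w',g')\in\cA$,
\begin{equation}\label{cross}
\ip{Qw}{g'}+\ip{Pw'}{g}\le\ip{w}{g}+\ip{w'}{g'} .
\end{equation}
\item If every $\X_j$ is the whole space, then $\varphi(u)\ge\|u\|^2$ on the
closed span of $Q(\dom\cA)$.
\end{enumerate}
\end{lem}
\begin{proof}
Monotonicity follows from Lemma~\ref{lem:id}(ii), because $c_j\tau_j\to0$. By the
same inequality, the continuous map $I+\tau_jd_j$ is strongly monotone with
modulus $1-4\theta/\tau_j\ge\frac12$. It fixes the origin, so for a bounded
sequence $(u_j)$ the equations $w_j+\tau_jd_j(w_j)=u_j$ have solutions with
$\|w_j\|\le2\|u_j\|$. These form a slow sequence. Thus $I+\cA$ is onto and $\cA$
is maximal.

(i) If $(w_j)$ is slow, then $E_j(w_j)\to0$, so the error bound applies for large
$j$. Let $v_j$ be a solution nearest to $w_j$. Then $[v_j]\in Z$ and
$\|w-[v_j]\|\le\|Mg\|$. The case $g=0$ gives the second assertion.

(ii) Take two slow sequences and drop the index $j$. Then $s$ and $s'$ are
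$O(1/\tau)$. By Lemma~\ref{lem:id}(i), the sum of $\ip{\xi+cx}{x'}$ and
$\ip{\nu}{y'}$ is $O(1/\tau)$. By Lemma~\ref{lem:id}(iii), each of them is
bounded above by $O(1/\tau)$. Hence both tend to zero, and $\ip{\xi}{x'}\to0$.
So the dual part of a slow sequence is orthogonal to the range of $P$, which
proves $Pw=[\pi_j(w_j)]$. The $\pi_j$ are uniformly Lipschitz, so this formula
holds for every representative of $w$.

Along a slow sequence, $Ax$ is a component of $E$ and tends to zero. Hence
$MP=P$. Also $M_j^\top(x,0)=(x,0)$, so $M^*P=P$, that is, $PM=P$.

(iii) Multiply Lemma~\ref{lem:id}(i) by $\tau$, bound its right-hand side by
Lemma~\ref{lem:id}(iii), and pass to the limit. The terms $\tau\ip{Md}{d'}$ and
$\tau c\ip{x}{x'}$ vanish, while $\tau s\to\ip{w}{g}$ and
$\tau s'\to\ip{w'}{g'}$.

(iv) Here $\nu=0$, so \eqref{linear} gives $\xi-A^\top\lambda\to0$ for the dual
parts of slow sequences, and therefore for their linear combinations. For such a
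combination $u$, we get
$\varphi(u)-\|u\|^2=\lim_{\mathcal U}\ip{\xi}{A^\top\lambda}
=\lim_{\mathcal U}\|\xi\|^2\ge0$.
\end{proof}

For a bounded measurable function $\psi$ on a half-line $[t_0,\infty)$, let
$\av\psi=\lim_{N\to\mathcal U}\frac1N\int_{t_0}^N\psi(t)\,dt$. This mean is
linear, positive and translation invariant, and it does not depend on $t_0$. For
a curve $u$ and $r>0$, write
\[
\bar u_r(t)=\frac1r\int_t^{t+r}u(t')\,dt',\qquad
\Delta_ru(t)=\frac{u(t+r)-u(t)}{r}.
\]

\begin{lem}[Equipartition]\label{lem:equi}
Let $w:[1,\infty)\to\cH$ be locally absolutely continuous. Suppose that
$(w,-\dot w)\in\cA$ almost everywhere and that $\|w(t)\|=\dist(w(t),Z)=1$ for all
$t$. Then
\[
\av\|Pw\|^2=\frac12,\qquad
\liminf_{r\downarrow0}\ \av\varphi(\Delta_rw)\ge\frac{4}{4+a^2}.
\]
If every $\X_j$ is the whole space, the last bound can be replaced by $1$.
\end{lem}
\begin{proof}
By monotonicity, $\|w(t+r)-w(t)\|$ is nonincreasing in $t$. So $w$ is Lipschitz
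beyond any point of differentiability, and we discard an initial interval. Put
$p=Pw$ and $q=Qw$.

\emph{Step 1: the error bound applies to each part separately.} The set
\[
\mathcal K=\big\{(u,g):\ \ip{u}{g'}+\ip{w'}{g}\le\ip{w'}{g'}
\ \text{ for all }(w',g')\in\cA\big\}
\]
is closed and convex. If $(u,g)\in\mathcal K$ and $\ip{u}{g}=0$, then $(u,g)$ is
monotonically related to all of $\cA$, so it belongs to $\cA$. If $(u,g)\in\cA$
and $\ip{u}{g}=0$, then \eqref{cross}, used in both orders, shows that
\begin{equation}\label{split}
(Qu,Pg)\in\mathcal K,\qquad (Pu,Qg)\in\mathcal K .
\end{equation}
Taking $g=0$ gives $PZ\subseteq Z$ and $QZ\subseteq Z$. The origin is the point of
the convex set $Z$ nearest to $w(t)$. Hence $\ip{p(t)}{v}=\ip{w(t)}{Pv}\le0$ for
$v\in Z$, and likewise $\ip{q(t)}{v}\le0$. It follows that
$\dist(\bar p_r,Z)=\|\bar p_r\|$ and $\dist(\bar q_r,Z)=\|\bar q_r\|$.

Since $\ip{w}{\dot w}=0$ almost everywhere, we may apply \eqref{split} to
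$(w,-\dot w)$ and average over $[t,t+r]$. The resulting pairs
$(\bar q_r,-\Delta_rp)$ and $(\bar p_r,-\Delta_rq)$ lie in $\mathcal K$. Their
components are orthogonal, so they lie in $\cA$. Lemma~\ref{lem:limit}(i) and
$MP=P$ now give
\begin{equation}\label{twoEB}
\|\bar q_r\|\le\|\Delta_rp\|,\qquad \|\bar p_r\|\le\|M\Delta_rq\|
\qquad\text{for all }r>0 .
\end{equation}

\emph{Step 2: the two parts have the same autocorrelation.} For $r\in\R$ let
$K_p(r)=\av\ip{p(t)}{p(t+r)}$, and define $K_q$ in the same way. Both functions
are even. Applying \eqref{cross} at times $t$ and $t'$ gives
\[
B(t,t'):=\ip{q(t)}{\dot q(t')}+\ip{p(t')}{\dot p(t)}\ge0
\qquad\text{for almost all }(t,t').
\]
Since $\dot w$ is bounded, shifts in $t$ produce only bounded boundary terms, and
\begin{align*}
K_q(r)-K_q(0)&=\av\int_0^r\ip{q(t)}{\dot q(t+r')}\,dr',\\
K_p(0)-K_p(r)&=\av\int_0^r\ip{p(t)}{\dot p(t-r')}\,dr'
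=\av\int_0^r\ip{p(t+r')}{\dot p(t)}\,dr'.
\end{align*}
Thus $L=K_q-K_p$ satisfies $L(r)-L(0)=\av\int_0^rB(t,t+r')\,dr'$. This is
nonnegative for $r>0$ and nonpositive for $r<0$. As $L$ is even, it is constant.

Averaging $L$ over $[0,r]$, which commutes with $\av$ because $w$ is Lipschitz,
gives
\[
L(0)=\av\ip{q}{\bar q_r}-\av\ip{p}{\bar p_r}.
\]
By \eqref{twoEB} this is $O(1/r)$ as $r\to\infty$. Hence $K_p=K_q$, and so
\begin{equation}\label{equal}
\av\|p\|^2=\av\|q\|^2=\tfrac12,\qquad \av\|\Delta_rp\|^2=\av\|\Delta_rq\|^2 .
\end{equation}

\emph{Step 3: the lower bound.} From $MP=PM=P$ we get
$\varphi(\Delta_rw)=\|\Delta_rp\|^2+\varphi(\Delta_rq)$. By \eqref{phi},
\eqref{equal} and \eqref{twoEB},
\[
\av\varphi(\Delta_rw)\ge(1+\mu)\av\|\Delta_rp\|^2+\mu\av\|M\Delta_rq\|^2
\ge(1+\mu)\av\|\bar q_r\|^2+\mu\av\|\bar p_r\|^2 .
\]
As $r\downarrow0$, the right-hand side tends to $\frac12+\mu=4/(4+a^2)$. If every
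$\X_j$ is the whole space, Lemma~\ref{lem:limit}(iv) gives instead
$\av\varphi(\Delta_rw)\ge2\av\|\Delta_rp\|^2\ge2\av\|\bar q_r\|^2$, and the last
term tends to $1$.
\end{proof}

\begin{thm}\label{thm:conv}
Let $\rho\in(0,2)$ and $a\in[0,2)$. Let $\Theta=4(2-\rho)/(4+a^2)$, or let
$\Theta=2-\rho$ if only problems with $\X=\R^n$ are considered. Let $\theta\ge0$
and $\gamma>0$ satisfy $\theta+\gamma<\Theta$. Then there is
$\tau_0=\tau_0(\rho,a,\theta,\gamma)$, independent of the dimensions and of the
number of blocks, with the following property. If Assumptions~\ref{assu:basic}
and \ref{assu:EB} hold and
\[
\tau\ge\tau_0,\qquad \beta\|A\|\le a,\qquad \beta c\tau^2\le\theta,\qquad
\dist(w^0,W^*)\le\delta,
\]
then the iterates of Algorithm~\ref{algo} satisfy
\begin{equation}\label{rate}
\dist^2(w^k,W^*)\le2\exp\big(-\gamma S_k/\tau^2\big)\dist^2(w^0,W^*)
\qquad\text{for all }k\ge0 .
\end{equation}
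Here $S_k\ge\rho(1-a/2)k$, and $w^k$ converges R-linearly to a point of $W^*$.
\end{thm}
\begin{proof}
Take $\beta=1$, and enlarge $c$ so that $c=\theta/\tau^2$. Put $t_k=S_k/\tau$. We
claim that there is $T\ge16$ such that, whenever $\tau\ge T$ and the other
hypotheses hold, some index $k$ satisfies
\begin{equation}\label{window}
1\le t_k\le T,\qquad
\dist^2(w^k,W^*)\le e^{-\gamma t_k/\tau}\dist^2(w^0,W^*).
\end{equation}

The theorem follows from this claim. We can apply \eqref{window} repeatedly,
because the distance at each selected index is again at most $\delta$. Between
two selected indices, \eqref{energy} shows that the squared distance grows by a
factor of at most $e^{8\theta T/\tau}$. This gives \eqref{rate} once
$e^{(8\theta+\gamma)T/\tau}\le2$. Since $d$ is Lipschitz and vanishes on $W^*$,
the steps $\|w^{k+1}-w^k\|$ then decay geometrically, and $w^k$ converges to a
point of the closed set $W^*$.

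Suppose that the claim is false. For each integer $j\ge16$ there are then a
problem with $\tau_j\ge j$ and a starting point for which \eqref{window} fails
with $T=j$. By Remark~\ref{rem:scale} we may assume $\dist(w^0,W^*)=1$, so that
$\delta_j\ge1$. Take a solution nearest to $w^0$ as the origin. This is the
setting \eqref{seq}. Dropping the index $j$, we have
\begin{equation}\label{pinch}
\|w^k\|^2\le e^{8\theta t_k/\tau}\quad(k\ge0),\qquad\quad
\|w^k\|^2\ge\dist^2(w^k,W^*)\ge1-\gamma t_k/\tau\quad(1\le t_k\le j).
\end{equation}

\emph{Step 1: the limit curve.} Let $w_j(t)$ be the piecewise affine curve with
$w_j(t_k)=w^k$. On $(t_k,t_{k+1})$ its velocity is $-\tau d^k$, and
$t_{k+1}-t_k\le4/\tau$. Sum \eqref{energy}, multiply by $\tau$ and use
\eqref{pinch}. For $1\le t_k\le j$ this gives
\begin{equation}\label{summed}
(2-\rho)\int_0^{t_k}\varphi(\dot w_j)\,dt
\le\gamma t_k+2\theta\sum_{i<k}(t_{i+1}-t_i)\|\pi(w^i)\|^2 .
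\end{equation}
So on each bounded interval, $\dot w_j$ is bounded in $L^2$ for large $j$. By the
Cauchy--Schwarz inequality, the curves $w_j$ are absolutely continuous there,
uniformly in $j$. Hence $w(t)=[w_j(t)]$ is a locally absolutely continuous curve
in $\cH$. By \eqref{pinch} and Lemma~\ref{lem:limit}(i),
$\|w(t)\|=\dist(w(t),Z)=1$ for $t\ge1$.

\emph{Step 2: the curve is a trajectory of $\cA$.} Let $(w',g')\in\cA$ come from
the slow sequence $(w'_j)$, and put $g'_j=\tau_jd_j(w'_j)$. For
$t\in(t_k,t_{k+1})$, Lemma~\ref{lem:id}(ii) gives
\begin{align*}
\frac{d}{dt}\,\frac12\|w_j(t)-w'_j\|^2
&=\ip{\dot w_j}{w^k-w'_j}+(t-t_k)\|\dot w_j\|^2\\
&\le-\ip{g'_j}{w^k-w'_j}+\frac{4\theta}{\tau}\|w^k-w'_j\|^2
+\frac4\tau\|\dot w_j\|^2 .
\end{align*}
Integrating over an interval $[t',t'']$ and passing to the limit, we obtain
\[
\tfrac12\|w(t'')-w'\|^2-\tfrac12\|w(t')-w'\|^2
\le-\int_{t'}^{t''}\ip{g'}{w(t)-w'}\,dt .
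\]
At every point where $w$ is differentiable we therefore have
$\ip{-\dot w-g'}{w-w'}\ge0$ for all $(w',g')\in\cA$. By maximality,
$(w,-\dot w)\in\cA$ there.

\emph{Step 3: the contradiction.} Fix $r>0$ and an integer $N\ge1$. Jensen's
inequality gives
$\int_0^N\varphi(\Delta_rw_j)\,dt\le\int_0^{N+r}\varphi(\dot w_j)\,dt$. Insert
this in \eqref{summed}, with $k$ the first index for which $t_k\ge N+r$. The
functions $\varphi(\Delta_rw_j(t))$ and $\|\pi_j(w_j(t))\|^2$ are equicontinuous.
By Lemma~\ref{lem:limit}(ii), the limit is
\[
(2-\rho)\int_0^N\varphi(\Delta_rw)\,dt
\le\gamma(N+r)+2\theta\int_0^{N+r}\|Pw\|^2\,dt .
\]
Dividing by $N$ and taking the limit in $N$ yields
$(2-\rho)\av\varphi(\Delta_rw)\le\gamma+2\theta\av\|Pw\|^2$. Now let
$r\downarrow0$. Lemma~\ref{lem:equi} gives $\Theta\le\gamma+\theta$, contrary to
the hypothesis.
\end{proof}

\begin{remark}\label{rem:DR}
For $A=0$ and $b=0$ we have $\alpha_k=1$, and DDRSM is the classical relaxed
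Douglas--Rachford method for $f+\iota_\X$. The proof uses only that
$\mathcal N_\X$ is the subdifferential of a closed convex function. So the
theorem, with $\Theta=2-\rho$, also covers Douglas--Rachford splitting for the
sum of a weakly convex and a closed convex function, neither of which need be
smooth.
\end{remark}

\begin{remark}
The bound $a<2$ cannot be relaxed. For $f=0$, $\X=\R$, $A=2$ and $b=0$, the point
$w=(1,1)$ has $E=(2,2)$ and $d=(2,-2)$. There $\alpha=0$, and the method stalls.
\end{remark}

\section{Examples at and beyond the threshold}\label{sec:ex}

The examples below have a single block. To obtain any number of blocks, append
scalar blocks with $f_i(x_i)=x_i^2/2$, $A_i=0$ and $\X_i=\R$, and start them at
zero. They remain at zero and do not affect the other iterates.

\subsection{Quadratic problems that attain the threshold and the rate}

\begin{thm}\label{thm:quad}
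Fix $\rho\in(0,2)$, $a\in[0,2)$ and $\theta\ge0$. For every sufficiently large
$\tau$ there are two problems that satisfy Assumptions~\ref{assu:basic} and
\ref{assu:EB} with $\beta=1$, $c=\theta/\tau^2$, the constant $\tau$ and
$\delta=\infty$, and on which
\begin{equation}\label{exact}
\log\frac{\dist^2(w^k,W^*)}{\dist^2(w^0,W^*)}
=-\Big(\Theta-\theta+O\big(\tfrac1\tau\big)\Big)\frac{S_k}{\tau^2}
+O\big(\tfrac1\tau\big)
\end{equation}
uniformly in $k\ge0$ and $w^0\notin W^*$:
\begin{enumerate}[(i)]
\item one with $n=2$, $l=1$, $\|A\|=a$ and $\Theta=4(2-\rho)/(4+a^2)$;
\item one with $n=l=1$, $\X=\R$, $\|A\|\le2/\tau$ and $\Theta=2-\rho$.
\end{enumerate}
Both have the unique minimizer $x=0$. If $\theta>\Theta$ and $\tau$ is large, the
sequence $x^k$ is unbounded for every $w^0\notin W^*$.
\end{thm}
\begin{proof}
(i) Let $\omega=\sqrt{1+a^2/4}$, and let $\eps\in[1/(\omega\tau),2/\tau]$ be a
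parameter to be fixed below. Then $c=O(\eps^2)$. Take $b=0$ and
\[
f(x)=-\frac c2\|x\|^2+\iota_{\{x_2=\eps x_1\}}(x),\qquad
\X=\R\times\{0\},\qquad
A=a\Big(-\frac\eps2,\ \sqrt{1-\frac{\eps^2}{4}}\Big).
\]
For $w=(z_1,z_2,\lambda)$, formula \eqref{sweep} gives
\[
x=\frac{z_1+\eps z_2}{(1-c)(1+\eps^2)}\,(1,\eps),\qquad
y=\Big(2x_1-z_1-\frac{a\eps}{2}(\lambda-Ax),\ 0\Big),
\]
and $Ax=(a\eps/2+O(\eps^3))x_1$. Thus $d(w)=Dw$, where
\[
D=\eps\begin{pmatrix}0&-1&a/2\\ 1&0&0\\ -a/2&0&0\end{pmatrix}
+\begin{pmatrix}(1-a^2/4)\eps^2-c&0&0\\ 0&\eps^2&0\\
0&-a\eps^2&a^2\eps^2/4\end{pmatrix}+O(\eps^3).
\]
The first matrix has the simple eigenvalues $0$ and $\pm\im\omega$. The vector
$(-a\eps/2,a/2,1)$ gives $x=y=0$, so it spans $W^*=\ker D$. The other eigenvalues
of $D$ are $\zeta=\im\omega\eps+O(\eps^2)$ and $\bar\zeta$, and the trace shows
that
\begin{equation}\label{trace}
2\operatorname{Re}\zeta=2\eps^2-c+O(\eps^3).
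\end{equation}

Put $v=(z_2-a\lambda/2)/\omega$. A left eigenvector for $\zeta$ defines a linear
functional $\chi(w)=z_1+\im v+O(\eps)\|w\|$ with $\chi(Dw)=\zeta\chi(w)$. The maps
$\chi$, $d$, $E$ and $x$ are invariant under translation along $W^*$, so we may
evaluate them at $w\perp W^*$. There, up to errors $O(\eps^2)\|w\|$,
\[
d=\eps\big(-\omega v,\ z_1,\ -\tfrac a2z_1\big),\qquad
E=\eps\big(-\omega v,\ z_1,\ \tfrac a2z_1\big).
\]
Writing $\vartheta=\arg\chi$, we obtain
\begin{gather}
|\chi|=(1+O(\eps))\dist(w,W^*),\qquad
\|E\|=(\omega\eps+O(\eps^2))\dist(w,W^*),\label{sizes}\\
\alpha=\omega^{-2}\Big(1-\frac{a^2}{4}\cos2\vartheta\Big)+O(\eps).\label{alpha}
\end{gather}
Choose $\eps=(1+C/\tau)/(\omega\tau)$ with a sufficiently large constant $C$. By
\eqref{sizes}, the global error bound holds with constant $\tau$.

The iterates satisfy $\chi(w^{k+1})=(1-h_k\zeta)\chi(w^k)$. By \eqref{trace} and
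\eqref{alpha},
\begin{align}
\log|1-h_k\zeta|^2&=-h_k\big(2\eps^2-c-h_k\omega^2\eps^2\big)+O(\eps^3)\notag\\
&=-h_k\Big((2-\rho)\eps^2-c+\frac{\rho a^2}{4}\eps^2\cos2\vartheta_k\Big)
+O(\eps^3).\label{onestep}
\end{align}
Moreover $\vartheta_{k+1}=\vartheta_k-h_k\omega\eps+O(\eps^2)$, so
\[
\sin2\vartheta_k-\sin2\vartheta_{k+1}=2\omega\eps h_k\cos2\vartheta_k+O(\eps^2).
\]
Telescoping gives $\sum_{i<k}h_i\cos2\vartheta_i=O(1/\eps+k\eps)$. Now sum
\eqref{onestep}. Since $k=O(S_k)$ and
$(2-\rho)\eps^2-c=(\Theta-\theta)/\tau^2+O(\tau^{-3})$, we obtain \eqref{exact}.

If $\theta>\Theta$, then $|\chi(w^k)|\to\infty$, while $\vartheta_k$ keeps turning
in steps of order $\eps$. As $x_1=\operatorname{Re}\chi+O(\eps)|\chi|$, the
sequence $x^k$ is unbounded.

(ii) Take $f(x)=-cx^2/2$, $\X=\R$, $A=\eps$ and $b=0$. Then $W^*=\{0\}$ and
\[
D=\begin{pmatrix}\eps^2-c&-\eps\\ \eps&\eps^2\end{pmatrix}+O(\eps^3),\qquad
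M=I+O(\eps).
\]
So \eqref{trace}--\eqref{alpha} hold with $\omega=1$ and without the cosine term,
and the same argument applies.
\end{proof}

\begin{remark}
Let $\rho>1$ and $2-\rho<\theta<1$. For large $\tau$, problem (ii) satisfies all
the stated hypotheses of \cite[Theorem 4.1]{HXCH}, and DDRSM diverges on it. So a
restriction on $\rho$, which appears there only in the proof, is necessary.
\end{remark}

\begin{remark}
Small step sizes are no remedy. For $f(x)=-cx^2/2$, $\X=\R$, $A=1$, $b=0$ and
general $\beta$, the matrix of $d$ has determinant $\beta^2/(1-\beta c)$ and trace
$\beta^2+(\beta^2-\beta c)/(1-\beta c)$. For every $\beta<\min\{c/2,1/c\}$, both
eigenvalues have negative real part. DDRSM then diverges for every $\rho$ and
every $w^0\ne0$.
\end{remark}

\begin{remark}\label{rem:operator}
Theorem~\ref{thm:conv} is false for weakly monotone operators. Omit the linear
constraint, let $\X=\R^2=\C$, and replace $\partial f$ by multiplication by
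$\im\eps-c$, with $c=\theta\eps^2$. Then $E=d$ is multiplication by
$\zeta=\im\eps+\eps^2-c+O(\eps^3)$. The global error bound holds with
$\tau=1/|\zeta|$, so $c\tau^2\to\theta$, and
\[
|1-\rho\zeta|^2=1-\rho(2-\rho-2\theta)\eps^2+O(\eps^3).
\]
For small $\eps$ the iteration diverges if $\theta>(2-\rho)/2$. This value is
smaller than $\Theta$ for every $a<2$.
\end{remark}

\subsection{Smooth problems on which DDRSM approximates an arbitrary flow}

The divergent iterates above are unbounded. Many convergence theorems in
nonconvex optimization assume bounded iterates, and one might hope for such a
theorem beyond the threshold. The next result excludes this for
$\theta>2-\rho$. Let $\Phi$ be the map $w^k\mapsto w^{k+1}$ of
Algorithm~\ref{algo}.

\begin{thm}\label{thm:univ}
Let $\rho\in(0,2)$ and $\theta>2-\rho$. Let $F$ be the time-one map of a smooth
vector field $V$ on $\T^\ell$, and let $\mathcal O$ be a $C^1$ neighborhood of the
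map $F\times\mathrm{id}$ of $\T^\ell\times\T$. For every sufficiently large $\tau$
there is a problem \eqref{P} with $n=l=4(\ell+1)$, $\X=\R^n$ and a smooth
objective such that, for $\beta=1$:
\begin{enumerate}[(i)]
\item $f$ is $(\theta/\tau^2)$-weakly convex, $\nabla f$ is Lipschitz,
$\|A\|\le2/\tau$, $W^*=\{0\}$, and the global error bound holds with constant
$\tau$;
\item $\Phi$ has an invariant $C^1$ torus $\cT\cong\T^\ell\times\T$ that does not
contain $0$ and attracts a neighborhood of itself;
\item for some $K$, the restriction of $\Phi^K$ to $\cT$ belongs to $\mathcal O$.
\end{enumerate}
\end{thm}
\begin{proof}
We identify $\R^n$ with $\C^{2(\ell+1)}$ and use the real inner product. Three
small parameters $\eta,\sigma,\kappa$ are fixed in this order, and then
$\tau\to\infty$.

\emph{Step 1: an embedding that encodes $V$.} For
$\phi=(\phi_0,\dots,\phi_\ell)\in\T^{\ell+1}$, let
\[
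U(\phi)=\big(0,\ V(\phi_1-\phi_0,\dots,\phi_\ell-\phi_0)\big).
\]
In the coordinates $(\phi_1-\phi_0,\dots,\phi_\ell-\phi_0;\phi_0)$, the time-one
map of $U$ is $F\times\mathrm{id}$. For small $\eta>0$ define the embedding
\[
\Gamma(\phi)=\Big(\sqrt{1+\eta U_j(\phi)}\,e^{\im\phi_j},\
\sqrt{1-\eta U_j(\phi)}\,e^{\im\phi_j}\Big)_{j=0,\dots,\ell}.
\]
Its image $\Sigma$ is invariant under multiplication by $e^{\im t}$. For $\eta=0$
each tangent space $T_x\Sigma$ is orthogonal to $\im T_x\Sigma$. Hence, for small
$\eta$,
\begin{equation}\label{real}
T_x\Sigma\cap\im T_x\Sigma=\{0\}\qquad(x\in\Sigma).
\end{equation}
Let $\Omega$ be the diagonal matrix that multiplies the two entries of each pair
by $+1$ and $-1$, respectively. Differentiating $\Gamma$ gives
\[
D\Gamma^\top D\Gamma=2I+O(\eta^2),\qquad
\ip{\partial_j\Gamma}{\im\Omega\Gamma}=(1+\eta U_j)-(1-\eta U_j)=2\eta U_j,
\]
where the error is measured in $C^1$. In the coordinates $\phi$, the orthogonal
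projection of $\im\Omega x$ onto $T_x\Sigma$ is therefore $\eta(U+O(\eta^2))$.

\emph{Step 2: a flow with an attracting copy of the torus.} Let $G$ be a smooth
function with compact support in $\R^n\setminus\{0\}$ that equals
$\dist^2(\cdot,\Sigma)$ near $\Sigma$. For $w=(z,\lambda)$ put
\[
Jw=(\lambda,-z),\qquad
\bar G(w)=\frac1{2\pi}\int_0^{2\pi}G(z\cos t+\lambda\sin t)\,dt,
\]
and let $\Omega$ act on both components of $w$. On the torus
$\cT_0=\{(x,\im x):x\in\Sigma\}$ we have
$z\cos t+\lambda\sin t=e^{\im t}x\in\Sigma$. So $\bar G$ and $\nabla\bar G$
vanish on $\cT_0$.

Every perturbation of $(x,\im x)$ can be written as $(u+v,\im u-\im v)$. It changes
the argument of $G$ to $e^{\im t}(x+u+e^{-2\im t}v)$. Let $\Pi$ be the projection
onto the normal space of $\Sigma$ at $x$. The quadratic term of $\bar G$ is then
\[
\frac1{2\pi}\int_0^{2\pi}\big\|\Pi(u+e^{-2\im t}v)\big\|^2dt
=\|\Pi u\|^2+\tfrac12\|\Pi v\|^2+\tfrac12\|\Pi(\im v)\|^2 .
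\]
By \eqref{real}, it vanishes only if $v=0$ and $u\in T_x\Sigma$, that is, only on
the tangent space of $\cT_0$.

We may thus apply Lemma~\ref{lem:slow} with $Y_0=-\nabla\bar G$ and
$Y_1(w)=\Omega Jw$. The Hessian of $\bar G$ is symmetric, so the projection in
that lemma is orthogonal. At $w=(x,\im x)$ we have $Y_1=(u,\im u)$ with
$u=\im\Omega x$. By Step 1, the restriction of $(\sigma\eta)^{-1}(Y_0+\sigma Y_1)$
to the invariant torus $\cT_\sigma$ is as close to $U$ in $C^1$ as we wish, if
first $\eta$ and then $\sigma$ is small. Fix them so that its time-one map lies in
the interior of $\mathcal O$. Next fix $\kappa>0$ with
\begin{equation}\label{margin}
2-\rho+\kappa\sup\|\nabla^2G\|<\theta,
\end{equation}
and put
\[
\bar Y=\kappa(Y_0+\sigma Y_1),\qquad T_*=1/(\kappa\sigma\eta).
\]
The time-$T_*$ map $\Psi$ of $\bar Y$ has $\cT_\sigma$ as a normally attracting
manifold, and its restriction to $\cT_\sigma$ lies in the interior of
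$\mathcal O$.

\emph{Step 3: the problem.} For small $\eps>0$ take $b=0$ and
\[
f=\eps^2g,\qquad g(x)=-\frac{2-\rho}{2}\|x\|^2+\kappa G(x),\qquad
A=\eps I+\eps^2\kappa\sigma\Omega .
\]
Since $\X=\R^n$ and $A$ is symmetric, \eqref{sweep} becomes
\begin{equation}\label{smoothsweep}
z=x+\eps^2\nabla g(x),\qquad x-y=\eps^2\nabla g(x)-A\lambda+A^2x .
\end{equation}
The gradient $\nabla g$ is globally Lipschitz and vanishes at $0$. Hence there is
a constant $C$ with $\|E(w)+\eps Jw\|\le C\eps^2\|w\|$ for all $w$. Set
$\eps=2\pi/(\rho N)$, where $N$ is the largest integer for which
$\eps-C\eps^2\ge1/\tau$. Then $W^*=\{0\}$, the global error bound holds with
constant $\tau$, and $\eps\tau\to1$ as $\tau\to\infty$. Together with
\eqref{margin}, this proves (i).

\emph{Step 4: averaging.} The map $d/\eps$ is smooth in $(w,\eps)$ and equals
$-Jw$ at $\eps=0$. So the following expansions hold in $C^2$ on compact sets that
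avoid the origin. From \eqref{Ed} and \eqref{smoothsweep},
\[
d(w)=-\eps Jw+\eps^2\big[(\nabla g(z),0)+w-\kappa\sigma\Omega Jw\big]+O(\eps^3),
\qquad
\alpha=1-\eps\frac{\ip{z}{\lambda}}{\|w\|^2}+O(\eps^2).
\]
Since $J^2=-I$, it follows that
$\Phi(w)=e^{\rho\eps J}\big(w+\rho\eps^2Y(w)+O(\eps^3)\big)$, where
\[
Y(w)=-(\nabla g(z),0)-\frac{2-\rho}{2}\,w+\kappa\sigma\Omega Jw
-\frac{\ip{z}{\lambda}}{\|w\|^2}Jw .
\]
We compute the mean of $e^{-tJ}Y(e^{tJ}w)$ over $t\in[0,2\pi]$. The first
component of $e^{tJ}w$ is $z\cos t+\lambda\sin t$, so the mean of the first term
is
\[
-\nabla\Big(-\frac{2-\rho}{4}\|w\|^2+\kappa\bar G(w)\Big)
=\frac{2-\rho}{2}\,w-\kappa\nabla\bar G(w).
\]
The second and third terms are unchanged. The last term has mean zero, because
$\ip{z}{\lambda}$ has mean zero along the rotation. The mean is therefore
$\bar Y$.

In the rotating variables $u^k=e^{-k\rho\eps J}w^k$, the iteration reads
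\[
u^{k+1}=u^k+\rho\eps^2e^{-k\rho\eps J}Y\big(e^{k\rho\eps J}u^k\big)+O(\eps^3).
\]
For $k\le N$ we have $u^k=u^0+O(\eps)$ in $C^1$, as functions of $u^0$. Since
$N\rho\eps=2\pi$, summing over $k<N$ gives a Riemann sum for the mean, and
\[
\Phi^N=\mathrm{id}+2\pi\eps\bar Y+O(\eps^2)\qquad\text{in }C^1 .
\]
So $\Phi^N$ differs from the time-$2\pi\eps$ map of $\bar Y$ by $O(\eps^2)$ in
$C^1$. Let $K=N\lfloor T_*/(2\pi\eps)\rfloor$. The discrete Gronwall inequality,
applied to the orbits and to their derivatives, gives $\Phi^K=\Psi+O(\eps)$ in
$C^1$ near $\cT_\sigma$.

By Lemma~\ref{lem:persist}, for large $\tau$ the map $\Phi^K$ has a normally
attracting torus $\cT$ that is $C^1$-close to $\cT_\sigma$, and (iii) holds. The
set $\Phi(\cT)$ is also invariant under $\Phi^K$, and it lies within $O(\eps)$ of
$\cT$. The same lemma gives $\Phi(\cT)\subseteq\cT$, with equality because
$\Phi^K(\cT)=\cT$. This proves (ii).
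\end{proof}

\begin{remark}
On an open set of starting points, the iterates of Theorem~\ref{thm:univ} are
bounded and $\|w^{k+1}-w^k\|$ stays away from zero. So no function of finitely
many consecutive iterates that is bounded below on bounded sets can decrease by a
fixed multiple of $\|w^{k+1}-w^k\|^2$ at every step. By Lemma~\ref{lem:persist},
the torus survives if $G$ is replaced by a sufficiently $C^2$-close spline with
compact support in $\R^n\setminus\{0\}$. The objective is then semialgebraic, so
the Kurdyka--\L ojasiewicz property does not restore convergence.
\end{remark}

\section{Conclusion}\label{sec:concl}

For large error bound constants, the condition \eqref{old} can be relaxed to
$\beta c\tau^2<\Theta$, with $\Theta$ as in \eqref{Theta} and an arbitrarily small
fixed margin, and no further. The gain comes from the equal sharing of the squared
distance between the primal and dual parts of a slow trajectory. Quadratic
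problems in one or two variables attain both the threshold and the leading
constant of the rate. For problems without abstract set constraints, crossing the
threshold replaces guaranteed linear convergence by the possibility of
approximating any flow on a torus.

The results are asymptotic in $\tau$. Our proof gives no numerical value for
$\tau_0$, and it does not determine the threshold for small $\tau$ or settle the
case $\beta c\tau^2=\Theta$. With set constraints and $\Theta<\theta\le2-\rho$, we
have exhibited only unbounded nonconvergent sequences.

\end{document}
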